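# Autoregressions with Long Delays: Restricted Strong Convexity at Nearly Linear Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse autoregression is fitted on regression rows that overlap and are generated by the unknown system itself. For Bernoulli autoregressions with $s$ nonzero coefficients, Pandit et al. (2019) obtained restricted strong convexity (RSC) from order $s^3$ observations, times a factor that can be quadratic in the number of lags. They left open whether linear scaling in $s$ is attainable.

We show that it is, up to logarithms, under their hypotheses and without the polynomial factor in the number of lags. The result extends to path-valued processes represented by signatures. It also covers logistic networks whose weights are small only in a spectral sense, where Dobrushin-type conditions fail. The main tool is a uniform bound for quadratic forms that needs only sub-Gaussian marginals and the Hanson–Wright inequality, with no independence or decoupling.

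## 1 Introduction

**Sparse autoregression with many lags.** Spike trains, event streams and financial series are often modeled by regressing each of $d$ nodes on the last $L$ states of the system. Suppose that only $s$ coefficients matter. With independent sub-Gaussian rows, the Lasso objective is strongly convex in all nearly sparse directions after $N\asymp s\log(dL)$ observations. In an autoregression, consecutive rows share all but one of their states, and $L$ may far exceed $N$.

The known guarantees reflect this difficulty. Hall et al. (2019) treat generalized linear models with one lag. For Gaussian processes, the constants of Basu and Michailidis (2015) involve the spectral density of the stacked lag vector, which grows with $L$. Kazemipour, Miran et al. (2017) require $N\gtrsim s\sqrt{L\log L}$ for sub-Gaussian linear models. Kazemipour, Wu and Babadi (2017) require $N\gtrsim s^{2/3}L^{2/3}\log L$ for one self-exciting binary process.

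For Bernoulli networks, Pandit et al. (2019, Theorem 3.1) require
$$
N\gtrsim\Big(1+\frac{L^2g^2}{(1-g)^2}\Big)s^3\log(d^2L),\tag{1.1}
$$
where $g<1$ is a norm of the coefficients. Their Section 3.1 asks whether $s^3$ can be substantially improved without restrictive assumptions. It identifies an open concentration inequality that would give linear scaling, and reports simulations hinting at superlinear growth.

Does feedback across many lags force a sample size superlinear in the sparsity?

**Signatures and Gram concentration.** Cheng, Guo and Hambly (2026) study a related sparse regression for in-context learning on paths. They lift path segments to signatures, which makes the regression linear, and prove concentration of the Gram matrix directly on the Lasso cone. For long-range dependent paths (their Proposition 3.5), they regard the whole trajectory as one random vector, so that dependence enters through an operator norm.

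This viewpoint suits long delays, because an operator norm can stay bounded while the mixing time grows with $L$. Their labels depend on a single segment, and their argument ends with a union bound over sparse directions. Overlapping windows require a different argument.

**Our work.**

- We prove RSC for lagged features once $N\ge s\operatorname{polylog}(dLN)$ (Theorem 3.2), together with a Lasso error bound (Theorem 3.3). This settles the question of Pandit et al. under their hypotheses (Corollary 3.7). The concentration inequality they proposed is false in general (Proposition 3.1).

- We cover logistic networks with small spectral gain (Proposition 3.5). A node may then have $s$ incoming weights of size about $s^{-1/2}$, so its total absolute influence is unbounded.

- We derive the chaos bound of Krahmer, Mendelson and Rauhut (2014) from the Hanson–Wright inequality (Lemma 4.1). Their theorem, the closest earlier tool, gives nearly linear sample size for Toeplitz matrices generated by independent variables. Banerjee et al. (2019) extend it to variables that are conditionally independent given a latent process. Both proofs use decoupling, which we replace by a singular-value splitting.

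## 2 Preliminaries

### 2.1 Path Representation and Lagged Features

Let $X_{t,c}\in\mathcal X$ be the state of node $c\le d$ during the $t$-th unit of time. The space $\mathcal X$ is standard Borel, and the process is stationary. Fix a feature map $\psi:\mathcal X\to\mathbb R^P$ and set
$$
z_t=(\psi(X_{t,c}))_{c\le d},\qquad \Phi_t=(z_{t-1},\dots,z_{t-L})\in\mathbb R^D,\qquad D=dPL.
$$

When the states are path segments, $\psi$ is the truncated signature, that is, the vector of iterated integrals of the time-augmented segment up to a fixed level. On compact sets of paths, continuous functionals are uniformly approximated by linear forms in the signature (Cheng et al., 2026, Lemma 3.1). A sum of nonlinear functionals of a few past segments is therefore close to a sparse linear form in $\Phi_t$. For binary or real states we take $P=1$ and $\psi(X)=X$.

For matrices $\Theta_1,\dots,\Theta_L$, define
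$$
\operatorname{gain}(\Theta)=\sup_{\omega}\Big\|\sum_{k=1}^L\Theta_ke^{\mathrm ik\omega}\Big\|_{\rm op}.
$$
By Parseval's identity, this bounds the operator norm of every finite section of convolution with $\Theta$.

### 2.2 Probabilistic Tools

A centered random vector $x$ is *$K$-sub-Gaussian* if $\|\langle w,x\rangle\|_{L^q}\le K\sqrt q\|w\|_2$ for all $w$ and $q\ge2$. It satisfies $\mathrm{HW}(\kappa)$ if, for all square matrices $A$ and $q\ge2$,
$$
\|x^\top Ax-\mathbb Ex^\top Ax\|_{L^q}\le\kappa\big(\sqrt q\|A\|_F+q\|A\|_{\rm op}\big).\tag{2.1}
$$
We pass from moments to tails by $\mathbb P(|U|>e\|U\|_{L^q})\le e^{-q}$. Three known results are used.

**(F1) Sub-Gaussian comparison** (Talagrand; see Vershynin, 2018, Sections 8.5–8.6). Let $x$ be $K$-sub-Gaussian, $\mathbf g$ standard Gaussian, and $|\cdot|\le\|\cdot\|_2$ a seminorm. For every matrix $B$ and $q\ge2$,
$$
\big\||Bx|\big\|_{L^q}\le CK\big(\mathbb E|B\mathbf g|+\sqrt q\|B\|_{\rm op}\big).
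$$
For the Euclidean norm, $\mathbb E\|B\mathbf g\|_2\le\|B\|_F$.

**(F2) Hanson–Wright inequalities.** A centered vector satisfies $\mathrm{HW}(CK^2)$ if its coordinates are independent and $K$-sub-Gaussian (Rudelson and Vershynin, 2013). The same holds if $\mathbb P(|f(x)-\mathbb Ef(x)|>t)\le2e^{-t^2/K^2}$ for all convex $1$-Lipschitz $f$ (Adamczak, 2015).

**(F3) Type of Schatten classes** (Tomczak-Jaegermann, 1974). For independent random signs $\varepsilon_i$ and $p\ge2$,
$$
\mathbb E\Big\|\sum_i\varepsilon_iB_i\Big\|_{S_p}\le C\sqrt p\Big(\sum_i\|B_i\|_{S_p}^2\Big)^{1/2}.
$$

## 3 Theory of Sparse Autoregression with Long Delays

### 3.1 Problem Formulation

We observe $(\Phi_t,Y_t)$ for $1\le t\le N$, where $N\ge16$. Typically $Y_t$ is the next state of one node. Given a loss $\mathcal L(y,u)$ that is convex and twice differentiable in $u$, define
$$
J_\lambda(\beta)=\frac1N\sum_{t=1}^N\mathcal L(Y_t,\langle\beta,\Phi_t\rangle)+\lambda\|\beta\|_1,\qquad G_N=\frac1N\sum_{t=1}^N\Phi_t\Phi_t^\top.
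$$
Write $|v|_G^2=v^\top\mathbb E[G_N]v$. The goal is to bound $v^\top G_Nv$ from below on the cone
$$
\mathcal C_s=\{v:\|v\|_1\le5\sqrt s\|v\|_2\},\qquad 1\le s\le D.
$$
This requires $N\ge s$, since otherwise an $s$-sparse vector lies in the kernel of $G_N$.

### 3.2 The Limits of a Union Bound

The route suggested by Pandit et al. is a sub-Gaussian deviation bound at scale $\|v\|_2^2$ for each fixed $v$. It would make a constant relative deviation have probability $e^{-cN}$. This fails even without feedback.

**Proposition 3.1.** *Let $z_t$ be independent fair bits, and let $s\le L$ be even. There is an $s$-sparse unit vector $v$ with $|v|_G^2=1/4$ and*
$$
\mathbb P(v^\top G_Nv\ge1/2)\ge2^{-s-2N/s}.
$$

*Proof.* Take $v_k=(-1)^k/\sqrt s$ for $k\le s$, and put $j=\lceil2N/s\rceil$. The first $j$ values of $\langle v,\Phi_t\rangle$ involve $s+j-1$ bits. These bits alternate with probability $2^{2-s-j}$. In that case each of the $j$ values has square $s/4$. ∎

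A sparse net has $e^{\Omega(s)}$ points, so multiplying its size by the worst deviation probability cannot succeed below $N\asymp s^2$.

### 3.3 Restricted Strong Convexity and Error Bounds

Let $x=(z_t-\mathbb Ez_t)_{1-L\le t\le N-1}$ be the centered feature trajectory. The first two assumptions are examined in Section 3.4.

**Assumption 1 (Trajectory concentration).** The vector $x$ is $K$-sub-Gaussian and satisfies $\mathrm{HW}(\kappa)$, with $K,\kappa\ge1$.

**Assumption 2 (Population moments).** We have $\|\mathbb Ez_t\|_\infty\le K$ and $\operatorname{Cov}(\Phi_t)\succeq\alpha I$ for some $\alpha>0$.

In this subsection and Section 4, constants $C$ depend only on $K$ and $\alpha$. For $0<\delta<1$, put
$$
\ell=\log\frac{3DN}{\delta},\qquad\eta=\sqrt{\frac{\ell\log^3N}{N}},\qquad m=\Big\lceil\frac N{\log^3N}\Big\rceil.
$$

**Theorem 3.2 (RSC for lagged features).** *Under Assumptions 1 and 2, the following statements hold together with probability at least $1-\delta$.*

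*(1) For every $v\in\mathbb R^D$,*
$$
\big|v^\top G_Nv-|v|_G^2\big|\le C\kappa\eta\|v\|_1\big(|v|_G+\eta\|v\|_1\big).\tag{3.1}
$$
*In particular,*
$$
v^\top G_Nv\ge\tfrac\alpha2\|v\|_2^2-C\kappa^2\eta^2\|v\|_1^2.\tag{3.2}
$$

*(2) Suppose that*
$$
N\ge C\kappa^2s\,\ell\log^3N.\tag{3.3}
$$
*Then, for every $v\in\mathcal C_s$ and every $I\subseteq\{1,\dots,N\}$ omitting at most $2m$ indices,*
$$
\tfrac12|v|_G^2\le\frac1N\sum_{t\in I}\langle v,\Phi_t\rangle^2\le2|v|_G^2.\tag{3.4}
$$

The freedom to discard rows lets us treat losses, such as the logistic loss, whose curvature vanishes at infinity.

**Assumption 3 (Sparse model and local curvature).** There is an $s$-sparse $\beta^\star$ such that $u_t^\star=\langle\beta^\star,\Phi_t\rangle$ satisfies
$$
-\partial_u\mathcal L(Y_t,u_t^\star)=\xi_t+e_t,\qquad|e_t|\le\epsilon,\qquad\mathbb E[e^{\tau\xi_t}\mid\Phi_{\le t},\xi_{<t}]\le e^{\sigma^2\tau^2/2}\quad(\tau\in\mathbb R).
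$$
Moreover, $\partial_u^2\mathcal L\ge\mu>0$ within distance one of every possible value $u$ of $u_t^\star$ with
$$
|u-\mathbb Eu_t^\star|\le C_0\|\beta^\star\|_2\sqrt{\log\log N}.\tag{3.5}
$$
Here $C_0$ is a sufficiently large constant depending only on $K$.

For squared loss, $\mu=1$ and $\epsilon$ bounds the signature approximation error.

**Theorem 3.3 (Lasso error).** *Suppose that Assumptions 1–3 and (3.3) hold. Let $\lambda>0$ satisfy*
$$
\lambda\ge C\big(\epsilon+\sigma\sqrt{\ell/N}\big),\qquad C\lambda^2s\log^3N\le\mu^2.\tag{3.6}
$$
*With probability at least $1-3\delta$, every $\widehat\beta$ with $J_\lambda(\widehat\beta)\le J_\lambda(\beta^\star)+\lambda^2/\mu$ satisfies*
$$
\alpha\|\widehat\beta-\beta^\star\|_2^2\le|\widehat\beta-\beta^\star|_G^2\le\frac{Cs\lambda^2}{\mu^2}.
$$
*For squared loss, the second condition in (3.6) is unnecessary.*

When $\epsilon=0$, the rate is $\sigma^2s\ell/(\mu^2N)$. Approximate minimizers are allowed. For bounded data and squared loss, the theorem therefore also applies to the transformer of Cheng et al. (2026, Lemma 4.1) run on the features $\Phi_t$.

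### 3.4 Processes Satisfying the Assumptions

The three propositions below are proved in Appendix A.

#### 3.4.1 Contractive Chains

Suppose that the nodes at time $t$ are conditionally independent given the past. Suppose also that changing $X_{t-k,c'}$ changes the conditional law of $X_{t,c}$ by at most $W_k(c,c')$ in total variation, with $W_k=0$ for $k>L$.

**Proposition 3.4.** *If $\|\psi\|_2\le1$ and $\|\sum_kW_k\|_{\rm op}\le\rho<1$, then Assumption 1 holds with $K=C_\rho$ and $\kappa=C_\rho\log(dLN)$.*

No decay of $W_k$ in $k$ is required.

#### 3.4.2 Systems with Bounded Gain

A Bernoulli autoregression has conditionally independent nodes with
$$
\mathbb P(z_{t,c}=1\mid\text{past})=\phi_c\Big(\sum_{k=1}^L(\Theta_kz_{t-k})_c\Big).\tag{3.7}
$$
It is *logistic* if $\phi_c(u)=(1+e^{-u-b_c})^{-1}$.

**Proposition 3.5.** *There is an absolute constant $c_0>0$ such that every logistic autoregression with $\operatorname{gain}(\Theta)\le c_0$ satisfies Assumptions 1 and 2, with absolute $K,\kappa$ and $\alpha=\frac14\min_c\operatorname{Var}(z_{t,c})$.*

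**Proposition 3.6.** *(1) Let $z_t=F(\sum_k\Theta_kz_{t-k},\mathbf g_t)$ for independent standard Gaussian vectors $\mathbf g_t$. Suppose that $F$ is $a$-Lipschitz in its first argument and $b$-Lipschitz in its second, and that $a\operatorname{gain}(\Theta)\le\rho<1$. Then Assumption 1 holds with constants depending only on $b/(1-\rho)$.*

*(2) Let $z_t=\sum_k\Theta_kz_{t-k}+\varepsilon_t$ be stable, with independent, centered, unit-variance, $K_0$-sub-Gaussian noise entries. Suppose that the singular values of its transfer function lie in $[1/b,b]$. Then Assumptions 1 and 2 hold with constants depending only on $b$ and $K_0$.*

Part (1) includes signature autoregressions, where $F$ returns the signature of a segment driven by Gaussian noise. For the linear models in part (2), Gram concentration can also be obtained by applying Krahmer et al. (2014) to the innovations.

#### 3.4.3 Bernoulli Autoregressions

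Pandit et al. consider (3.7) with a common Lipschitz link $\phi$ valued in $[p_0,1-p_0]$, where $0<p_0<1/2$. They assume a spectral density bounded below by some $\alpha>0$, and $g<1$, where
$$
g^2=\frac{3\operatorname{Lip}(\phi)^2}{2p_0}\sum_{l=1}^L\sum_c\Big(\sum_{c'}\sum_{k\ge l}|\Theta_k(c,c')|\Big)^2.
$$

**Corollary 3.7.** *(1) Under these hypotheses, (3.4) holds with probability at least $1-\delta$ as soon as*
$$
N\ge C_\alpha\,s\,\ell^3\log^3N.
$$

*(2) Consider instead a logistic autoregression with known offsets, $\operatorname{gain}(\Theta)\le c_0$, and mean firing rates in $[p_0,1-p_0]$. Fix a node with at most $s$ nonzero coefficients. If $N\ge Cs\ell\log^4N$, its $\ell_1$-penalized likelihood estimator with $\lambda=C\sqrt{\ell/N}$ satisfies*
$$
\|\widehat\beta-\beta^\star\|_2^2\le e^{C\sqrt{\log\log N}}\,\frac{s\ell}N
$$
*with probability at least $1-3\delta$. The constants depend only on $p_0$.*

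*Proof.* For (1), take $W_k=\operatorname{Lip}(\phi)|\Theta_k|$ entrywise. The term $l=1$ of $g^2$ gives $\|\sum_kW_k\|_F^2\le2p_0g^2/3<1/3$. Apply Proposition 3.4 and Theorem 3.2, noting that $\kappa\le C\ell$.

For (2), apply Proposition 3.5. Parseval's identity gives $\|\beta^\star\|_2\le c_0$, so $u_t^\star$ has bounded variance. Chebyshev's inequality and the firing-rate bounds then give $|\mathbb Eu_t^\star+b_c|\le C$. Assumption 3 thus holds with $\epsilon=0$, $\sigma=1$ and $\mu=e^{-C\sqrt{\log\log N}}$. Since $\mu^{-2}\le C\log N$, Theorem 3.3 applies. ∎

Summing (3.2) over the nodes gives the same sample size for the joint cone used by Pandit et al. Thus part (1) replaces (1.1).

When $\|\beta^\star\|_1$ is bounded, the estimation rate, though not RSC, can also be obtained from entrywise Gram estimates and an $\ell_1$ constraint, in the manner of Loh and Wainwright (2012). That argument loses a factor $\|\beta^\star\|_1^2$. In part (2) this factor can be of order $s$, as Rudin–Shapiro coefficients show.

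## 4 Proof of Theorems 3.2 and 3.3

Step I makes the Hanson–Wright inequality uniform over a family of matrices. Step II applies this to the lagged design. The error bound then follows by localization.

### 4.1 Step I: Chaining without Decoupling

**Lemma 4.1 (Uniform quadratic deviations).** *Let $x$ satisfy Assumption 1. Let $\mathcal A$ be a finite set of matrices containing $0$, and put $d_F=\max_{\mathcal A}\|A\|_F$. Fix $q\ge2$ and set $q_k=2^kq$. Let $\pi_0,\dots,\pi_{k_*}:\mathcal A\to\mathcal A$ satisfy $\pi_0=0$, $\pi_{k_*}=\mathrm{id}$ and $|\pi_k(\mathcal A)|\le e^{q_k}$. Define*
$$
\Gamma=\max_{A\in\mathcal A}\sum_{k=1}^{k_*}\sqrt{q_k}\,\|\pi_kA-\pi_{k-1}A\|_{\rm op}.
$$
*With probability at least $1-e^{-q}$,*
$$
V:=\max_{A\in\mathcal A}\big|\|Ax\|_2^2-\mathbb E\|Ax\|_2^2\big|\le C\kappa\Gamma(d_F+\Gamma).
$$

*Proof.* For a link at level $k$, write $\Delta=\pi_kA-\pi_{k-1}A$ and $S=\pi_kA+\pi_{k-1}A$. The increment of the squared norm along this link is $\langle\Delta x,Sx\rangle$.

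Let $\Pi$ project onto the leading $\lceil q_k\rceil$ left singular vectors of $S$, or onto the whole space if its dimension is smaller. Since $\|S\|_F\le2d_F$, we have $\|(I-\Pi)S\|_{\rm op}\le2d_F/\sqrt{q_k}$. Split the increment as
$$
\langle\Delta x,Sx\rangle=x^\top Bx+\langle\Pi\Delta x,Sx\rangle,\qquad B=\Delta^\top(I-\Pi)S.
$$

For the first term,
$$
\|B\|_F\le2d_F\|\Delta\|_{\rm op},\qquad\|B\|_{\rm op}\le2d_F\|\Delta\|_{\rm op}/\sqrt{q_k}.
$$
By (2.1), outside an event of probability $e^{-4q_k}$,
$$
|x^\top Bx-\mathbb Ex^\top Bx|\le C\kappa d_F\sqrt{q_k}\|\Delta\|_{\rm op}.\tag{4.1}
$$

For the second term, $\Pi\Delta$ has rank at most $\lceil q_k\rceil$. By (F1), outside an event of probability $e^{-4q_k}$,
$$
\|\Pi\Delta x\|_2\le C\sqrt{q_k}\|\Delta\|_{\rm op}.\tag{4.2}
$$
The definition of $V$ gives the deterministic bound $\|Sx\|_2\le C(d_F+\sqrt V)$. By Cauchy–Schwarz,
$$
|\mathbb E\langle\Pi\Delta x,Sx\rangle|\le C\|\Pi\Delta\|_F\|S\|_F\le Cd_F\sqrt{q_k}\|\Delta\|_{\rm op}.
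$$

There are at most $e^{2q_k}$ links at level $k$. Hence (4.1) and (4.2) hold for all links, except with probability $\sum_{k\ge1}2e^{-2q_k}\le e^{-q}$. Summing along each chain gives
$$
V\le C\kappa\Gamma d_F+C\Gamma\sqrt V.
$$
Solving for $V$ completes the proof. ∎

### 4.2 Step II: Concentration of the Lagged Gram Matrix

Define the matrix $A_v$ by $A_vx=(\langle v,\Phi_t-\mathbb E\Phi_t\rangle)_{t\le N}$. For a basis vector $e_i$, the matrix $A_{e_i}$ selects $N$ distinct coordinates of $x$, so all its $N$ singular values equal one. Each row of $A_v$ has norm $\|v\|_2$. Consequently,
$$
\|A_v\|_{\rm op}\le\|v\|_1,\qquad\|A_v\|_F=\sqrt N\|v\|_2.
$$
The next lemma is Maurey's sampling argument, used for restricted isometries by Rudelson and Vershynin (2008) and Krahmer et al. (2014).

**Lemma 4.2 (Operator-norm nets).** *Let $T$ be a subset of the unit $\ell_1$ ball and $j\ge1$. There is a subset of $T$ with at most $(3D)^j$ points that is a $C\sqrt{\log N/j}$-net for the distance $\|A_{v-v'}\|_{\rm op}$.*

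*Proof.* Given $v\in T$, let $w$ equal $\operatorname{sign}(v_i)e_i$ with probability $|v_i|$, and zero with the remaining probability. Let $\widehat v$ average $j$ independent copies of $w$. For $p=2\log N$, we have $\|A_w\|_{S_p}\le N^{1/p}=\sqrt e$. Symmetrization and (F3) give
$$
\mathbb E\|A_{\widehat v-v}\|_{\rm op}\le C\sqrt{\log N/j}.
$$
Balls of this radius around the at most $(3D)^j$ possible averages therefore cover $T$. Keep one point of $T$ from each ball that meets it. ∎

*Proof of Theorem 3.2.* Write
$$
Q(v)=N^{-1}\big(\|A_vx\|_2^2-\mathbb E\|A_vx\|_2^2\big).
$$
Let $\|y\|_{(m)}$ be the Euclidean norm of the $m$ entries of $y$ that are largest in absolute value. For any $\tau>0$, we have $\|y\|_{(m)}^2\le m\tau^2+\sum_ty_t^2\mathbf 1_{|y_t|>\tau}$. Taking $\tau=C\|v\|_2\sqrt{\log(eN/m)}$ gives
$$
\mathbb E\|A_v\mathbf g\|_{(m)}\le C\|v\|_2\sqrt{m\log\log N}.
$$
Thus (F1) yields, for $q\ge2$,
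$$
\big\|\|A_vx\|_{(m)}\big\|_{L^q}\le C\big(\|v\|_2\sqrt{m\log\log N}+\sqrt q\|A_v\|_{\rm op}\big).\tag{4.3}
$$

**A finite family.** Let $\mathcal E$ consist of all averages of $N$ vectors from $\{0,\pm e_1,\dots,\pm e_D\}$. Put $T_r=\{v\in\mathcal E:\|v\|_2\le r\}$.

Apply Lemma 4.1 to $\{A_v:v\in T_r\}$ with $q=\ell$ and $k_*=\lceil\log_2N\rceil$. At intermediate levels, use the nets of Lemma 4.2 with $j=2^k$. The cardinality conditions hold because $3D\le e^\ell$ and $|\mathcal E|\le(3D)^N$. Each link satisfies $\sqrt{q_k}\|\Delta\|_{\rm op}\le C\sqrt{\ell\log N}$. Hence $\Gamma\le C\eta\sqrt N$, while $d_F\le r\sqrt N$.

Each link is also of the form $A_w$ with $\|w\|_2\le2r$. Apply (4.3) to it with exponent $4q_k$, take the same union bound, and sum along the chain.

Do both for $r=2^{-j}$ with $0\le j\le\lceil\frac12\log_2N\rceil$. Every $v\in\mathcal E$ lies in some $T_r$ with $r\le2\|v\|_2+N^{-1/2}$. Except with probability $2Ne^{-\ell}$, all $v\in\mathcal E$ therefore satisfy
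$$
|Q(v)|\le C\kappa\eta(\|v\|_2+\eta),\qquad N^{-1/2}\|A_vx\|_{(m)}\le C(\zeta_N\|v\|_2+\eta).\tag{4.4}
$$
Here $\zeta_N=\log N\sqrt{m\log\log N/N}$, which tends to zero as $N\to\infty$.

**Extension to all directions.** We use the sampling transfer of Oliveira (2016). Fix $x$ in the event above, and let $\|v\|_1=1$. Form $\widehat v\in\mathcal E$ from $N$ copies of $w$, as in Lemma 4.2. Averaging over this sample only,
$$
\mathbb EQ(\widehat v)=(1-N^{-1})Q(v)+N^{-1}\mathbb EQ(w),\qquad\mathbb E\|\widehat v\|_2\le\|v\|_2+N^{-1/2}.
$$
Since $w\in\mathcal E$ and $N^{-1/2}\le\eta$, the first bound in (4.4) extends to $v$ with a larger constant. The second extends by convexity. By homogeneity, all $v\in\mathbb R^D$ satisfy
$$
\begin{aligned}
|Q(v)|&\le C\kappa\eta\|v\|_1(\|v\|_2+\eta\|v\|_1),\\
N^{-1/2}\|A_vx\|_{(m)}&\le C(\zeta_N\|v\|_2+\eta\|v\|_1).
\end{aligned}\tag{4.5}
$$

**Restoring the mean.** Let $\bar\Phi=N^{-1}\sum_t(\Phi_t-\mathbb E\Phi_t)$. Each coordinate is a linear form in $x$ of norm $N^{-1/2}$. Thus $\|\bar\Phi\|_\infty\le C\eta$ except with probability $De^{-\ell}$. The total failure probability is at most $\delta$.

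With $a=\langle v,\mathbb E\Phi_1\rangle$, we have
$$
v^\top G_Nv-|v|_G^2=Q(v)+2a\langle v,\bar\Phi\rangle,\qquad a^2+\alpha\|v\|_2^2\le|v|_G^2.
$$
This proves (3.1), and Young's inequality gives (3.2).

**Discarding rows.** Let $v\in\mathcal C_s$, and take the constant in (3.3) large. The right side of (3.1) is then at most $|v|_G^2/4$. By (4.5), any $2m$ rows contribute at most
$$
\frac{4m}Na^2+\frac4N\|A_vx\|_{(m)}^2\le C\Big(\frac mN+\zeta_N^2+s\eta^2\Big)|v|_G^2
$$
to $v^\top G_Nv$. This is also at most $|v|_G^2/4$, because (3.3) forces $N$ to be large and $s\eta^2$ to be small. This proves (3.4). ∎

### 4.3 The Error Bound

*Proof of Theorem 3.3.* The treatment of the score and of the optimization tolerance follows Cheng et al. (2026, Lemmas 4.2 and A.4). Work on the event of Theorem 3.2. Taking $v=e_i$ in (3.4) shows that the diagonal of $G_N$ is bounded by $C$.

**The score.** For each $i$ and $\tau$, the variable
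$$
\exp\Big(\tau\sum_t\xi_t\Phi_{t,i}-\tfrac12\sigma^2\tau^2\sum_t\Phi_{t,i}^2\Big)
$$
has expectation at most one. Markov's inequality and a union bound give $\|N^{-1}\sum_t\xi_t\Phi_t\|_\infty\le C\sigma\sqrt{\ell/N}$, outside a further event of probability $\delta$. By Cauchy–Schwarz, $\|N^{-1}\sum_te_t\Phi_t\|_\infty\le C\epsilon$. The gradient of the empirical loss at $\beta^\star$ thus has supremum norm at most $\lambda/2$.

**Times of low curvature.** Apply (4.3) to $\beta^\star$ with $q=\ell$. Use $\|A_{\beta^\star}\|_{\rm op}\le\sqrt s\|\beta^\star\|_2$ and $s\ell\le m$. Except with probability $\delta$,
$$
\|A_{\beta^\star}x\|_{(m)}\le C_0\|\beta^\star\|_2\sqrt{m\log\log N}.
$$
Hence $u_t^\star$ violates (3.5) at no more than $m$ times.

**Localization.** Put $\gamma=\lambda^2/\mu$ and $r=C_1\lambda\sqrt s/\mu$, with $C_1$ large. Suppose that $|\widehat\beta-\beta^\star|_G>r$. By convexity, there is $v$ with $|v|_G=r$ and $J_\lambda(\beta^\star+v)\le J_\lambda(\beta^\star)+\gamma$.

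Let $S=\operatorname{supp}\beta^\star$. Let $\mathcal R(v)\ge0$ be the remainder in the first-order expansion of the empirical loss at $\beta^\star$. The score bound gives
$$
\mathcal R(v)+\tfrac\lambda2\|v_{S^c}\|_1\le\tfrac{3\lambda}2\|v_S\|_1+\gamma.
$$
If $\lambda\|v_S\|_1<2\gamma$, then $\|v\|_1\le10\lambda/\mu$. This gives $r\le C\lambda/\mu$, which is false for large $C_1$.

Otherwise $v\in\mathcal C_s$ and $\mathcal R(v)\le2\lambda r\sqrt{s/\alpha}$. By (3.4) and (3.6), there are at most $2Nr^2\le m$ times with $|\langle v,\Phi_t\rangle|>1$. Discard these and the times of low curvature. Discarded terms of $\mathcal R(v)$ are nonnegative, so (3.4) gives $\mathcal R(v)\ge\mu r^2/4$. This is a contradiction once $C_1>8/\sqrt\alpha$. For squared loss, no rows need to be discarded. ∎

## 5 Conclusion

For the processes considered here, feedback across many lags costs only logarithmic factors in the sample size for RSC. Individual sparse directions may concentrate poorly, but operator-norm chaining controls them jointly and needs no independence.

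We have not optimized the logarithmic factors or the constant $c_0$. We also do not know whether the factor $e^{C\sqrt{\log\log N}}$ in Corollary 3.7 can be removed.

## Appendix A. Verifying the Concentration Assumption

### A.1 Contractive Chains

The coupling bound for martingale differences is standard (Chazottes et al., 2007; Kontorovich and Ramanan, 2008). To reach the Frobenius norm in (2.1), we combine it with a dyadic maximal estimate of Rademacher–Menshov type. Constants here depend only on $\rho$.

*Proof of Proposition 3.4.* We may take $A$ symmetric. Write $U=x^\top Ax$.

**Removing the remote past.** The observation window contains at most $n_0=d(N+L)$ sites $(t,c)$. Start two copies from different histories $T$ steps before the window, and couple them maximally site by site. Their vectors of disagreement probabilities satisfy $\nu_t\le\sum_kW_k\nu_{t-k}$.

Iterating over intervals of length $L$ shows that the two windows differ with probability at most $n_0\sqrt d\,\rho^{\lfloor T/L\rfloor}$. Take $T=\lceil CL\log n_0\rceil$. Conditioning on the initial history then changes $\mathbb Ex$ by at most one in norm, and changes $\mathbb EU$ by at most $\|A\|_{\rm op}$. It therefore suffices to work conditionally on that history.

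Order the remaining sites by time and then by node, as $1,\dots,n$. We have $\log n\le C\log(dLN)$. Extend $x$ to all these sites, and extend $A$ by zero. Then $\|x_i\|_2\le2$ and $\|A\mathbb Ex\|_2\le\|A\|_{\rm op}$. Let $\mathbb E_j$ denote conditioning on the first $j$ sites.

**Linear forms.** The influence matrix $W$ of these sites is nonnegative and strictly lower triangular. Its norm is at most $\operatorname{gain}((W_k))\le\rho$. Put $R=(I-W)^{-1}$, so that $R\ge0$ entrywise and $\|R\|_{\rm op}\le C$.

Couple two copies that agree before site $j$ and have prescribed values at $j$. They disagree at site $i$ with probability at most $R_{ij}$. Hence $M_j=\mathbb E_jx-\mathbb E_{j-1}x$ satisfies
$$
\|(M_j)_i\|_2\le2R_{ij}.\tag{A.1}
$$
Since $\sum_j(\sum_iR_{ij}\|w_i\|_2)^2\le C\|w\|_2^2$, Azuma's inequality shows that $x-\mathbb E_jx$ is conditionally $C$-sub-Gaussian for every $j\ge0$. This gives the bound on $K$.

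**Martingale differences of $U$.** Let $A_i$ be the block row of $A$ at site $i$. Put $y_i=A_ix$ and $a_i=\|A_i\|_F$. For two configurations,
$$
U-U'=\sum_i\langle x_i-x_i',y_i+y_i'\rangle.
$$
Fix the first $j-1$ sites and any value at site $j$. By (A.1) and (F1), outside an event of conditional probability $n^{-2}$,
$$
\|y_i\|_2\le\|\mathbb E_{j-1}y_i\|_2+Ca_i\sqrt{\log n}.
$$
We always have $\|y_i\|_2\le2\sqrt n\,a_i$. The coupling thus gives the predictable bound
$$
|\mathbb E_jU-\mathbb E_{j-1}U|\le c_j:=C\sum_i\Big[R_{ij}\big(\|\mathbb E_{j-1}y_i\|_2+a_i\sqrt{\log n}\big)+\frac{a_i}n\Big].
$$
With $y_i^*=\max_j\|\mathbb E_jy_i\|_2$, it follows that
$$
\|c\|_2\le C\big(\|y^*\|_2+\sqrt{\log n}\,\|A\|_F\big).\tag{A.2}
$$

**The maximal term.** For an interval $I$ of sites, put $M_I=\sum_{j\in I}M_j$. Every initial interval is a disjoint union of dyadic intervals, with at most one of each length. Minkowski's inequality gives
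$$
\|y^*\|_2\le\|A\|_{\rm op}+\sum_{\mathcal P}\Big(\sum_{I\in\mathcal P}\|AM_I\|_2^2\Big)^{1/2},\tag{A.3}
$$
where $\mathcal P$ ranges over the $O(\log n)$ dyadic partitions.

The positive vector $p=\sum_{k\ge0}\big(RR^\top/(2\|R\|_{\rm op}^2)\big)^k\mathbf 1$ satisfies $RR^\top p\le Cp$. Fix $\mathcal P$ and define
$$
\tau_{I,i}^2=p_i^{-1}\sum_{j\in I}R_{ij}(R^\top p)_j,\qquad\text{so that}\qquad\sum_{I\in\mathcal P}\tau_{I,i}^2\le C.
$$
For vectors $w_I$, Cauchy–Schwarz yields
$$
\sum_I\sum_{j\in I}\Big(\sum_iR_{ij}\|w_{I,i}\|_2\Big)^2\le\sum_{I,i}\tau_{I,i}^2\|w_{I,i}\|_2^2.
$$
By (A.1) and Azuma's inequality, the vector with blocks $(M_I)_i/\tau_{I,i}$ is $C$-sub-Gaussian. Blocks with $\tau_{I,i}=0$ vanish and are omitted.

The linear map from this vector to $(AM_I)_I$ has Frobenius norm at most $C\|A\|_F$ and operator norm at most $C\|A\|_{\rm op}$. Combining (F1), (A.2) and (A.3),
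$$
\big\|\|c\|_2\big\|_{L^q}\le V_q:=C\log n\,\big(\|A\|_F+\sqrt q\|A\|_{\rm op}\big).
$$

Finally, $\exp(\theta(U-\mathbb EU)-\theta^2\|c\|_2^2/2)$ has expectation at most one for every $\theta$. Splitting on the event $\|c\|_2\le eV_q$ gives
$$
\mathbb P\big(|U-\mathbb EU|>e\sqrt{2q}\,V_q\big)\le3e^{-q}.
$$
Integrating this tail proves (2.1) with $\kappa=C\log n$. ∎

### A.2 Logistic Networks

On $\{\pm1\}^n$, let $\partial_if$ be half the difference between the values of $f$ at $\sigma_i=1$ and $\sigma_i=-1$.

The upper bound in the next lemma is known from Anari et al. (2024), following Adhikari et al. (2024). We give a Bochner-type computation, in the tradition of Boudou et al. (2006), because it also yields the lower bound.

**Lemma A.1 (Covariance under a small Hessian).** *Let $\sigma$ have law proportional to $e^{H(\sigma)}$. Put $H_{ij}=\partial_i\partial_jH$ for $i\ne j$ and $H_{ii}=0$. If $\|(H_{ij}(\sigma))\|_{\rm op}\le b$ for all $\sigma$, where $b$ is a sufficiently small absolute constant, then*
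$$
\tfrac14\operatorname{diag}(\operatorname{Var}\sigma_i)\preceq\operatorname{Cov}(\sigma)\preceq2I.
$$

*Proof.* Let $m_i=\tanh(\partial_iH)$ and $v_i=1-m_i^2$ be the conditional mean and variance of $\sigma_i$ given the other spins. Write $f_i=\partial_if$ and $f_{ij}=\partial_i\partial_jf$. Define
$$
T_if=(\sigma_i-m_i)f_i,\qquad T=\sum_iT_i,\qquad\mathcal D(f)=\mathbb E[fTf]=\sum_i\mathbb E[v_if_i^2].
$$
The $T_i$ are orthogonal projections, and the kernel of $T$ consists of the constants.

Use the identity $\mathbb E[(\sigma_i-m_i)h]=\mathbb E[v_i\partial_ih]$, first at $i$ and then at $j\ne i$. With the discrete product rule, this gives
$$
\mathbb E[T_if\,T_jf]=\mathbb E\big[v_jv_i'f_{ij}^2+(v_j\partial_jv_i+2\sigma_iv_i\partial_im_j)f_if_{ij}-v_i(\partial_im_j)f_if_j\big],
$$
where $v_i'$ is $v_i$ with spin $j$ flipped.

That flip changes $\partial_iH$ by $2|H_{ij}|$, and $|(\log\operatorname{sech}^2)'|\le2$. Hence
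$$
v_i'\ge v_i/2,\qquad|\partial_jv_i|\le C|H_{ij}|v_i,\qquad|\partial_im_j-H_{ij}v_j|\le CH_{ij}^2v_j.
$$
Completing the square in $f_{ij}$ yields
$$
\mathbb E[T_if\,T_jf]\ge-\mathbb E[H_{ij}v_if_iv_jf_j]-C\,\mathbb E[H_{ij}^2(v_if_i^2+v_jf_j^2)].
$$
Sum over $i\ne j$, using the operator-norm bound and $\sum_jH_{ij}^2\le b^2$. We obtain
$$
\mathbb E(Tf)^2\ge(1-b-Cb^2)\mathcal D(f)\ge\tfrac12\mathcal D(f).
$$
Every nonzero eigenvalue of $T$ is therefore at least $1/2$. Thus $\operatorname{Var}f\le2\mathcal D(f)$, which proves the upper bound.

For $f=\langle w,\sigma\rangle$, all $f_{ij}$ vanish, and the same identity gives $\mathbb E(Tf)^2\le2\mathcal D(f)$. By Cauchy–Schwarz, $\mathcal D(f)^2\le\operatorname{Var}f\cdot\mathbb E(Tf)^2$. Therefore
$$
\operatorname{Var}f\ge\tfrac12\mathcal D(f)=\tfrac12\sum_iw_i^2\mathcal D(\sigma_i)\ge\tfrac14\sum_iw_i^2\operatorname{Var}\sigma_i.\qquad∎
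$$

*Proof of Proposition 3.5.* Run the chain for a finite time from a fixed history, and put $\sigma=2z-1$. Its law is proportional to $e^H$, with
$$
H(\sigma)=\sum_k\big(\sigma_ku_k-\log\cosh u_k\big),\qquad u=B\sigma+h.
$$
Here $h$ is deterministic, $B$ is strictly lower triangular, and $\|B\|_{\rm op}\le c_0/4$.

**The Hessian.** The terms $\sigma_ku_k$ contribute $B+B^\top$. The second derivative of $\log\cosh$ is $\operatorname{sech}^2$, the characteristic function of a real variable $\zeta$ with $\mathbb E\zeta^2=2$. For $i\ne j$, integrating along the two spin flips gives
$$
\partial_i\partial_j\log\cosh u_k=\mathbb E_\zeta\big[e^{\mathrm i\zeta u_k}\widetilde B_{ki}\widetilde B_{kj}\big],\qquad\widetilde B_{ki}=B_{ki}\int_0^1e^{-2\mathrm i\tau\zeta B_{ki}\sigma_i}\,d\tau.
$$
We have $|\widetilde B_{ki}-B_{ki}|\le|\zeta|B_{ki}^2$. Every row and column sum of $(B_{ki}^2)$ is at most $\|B\|_{\rm op}^2$. Schur's test gives
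$$
\|\widetilde B\|_{\rm op}\le\|B\|_{\rm op}+|\zeta|\,\|B\|_{\rm op}^2.
$$
Summing over $k$ produces the off-diagonal part of $\mathbb E_\zeta[\widetilde B^\top\operatorname{diag}(e^{\mathrm i\zeta u_k})\widetilde B]$. Deleting a diagonal at most doubles the operator norm. Thus $\|(H_{ij})\|_{\rm op}\le Cc_0$.

For small $c_0$, Lemma A.1 applies. It also applies after any linear function is added to $H$.

**Gaussian smoothing.** We pass to a log-concave law, a device used for spin systems by Bauerschmidt and Bodineau (2019). Let $y=\sigma+2\mathbf g$, with $\mathbf g$ independent of $\sigma$, and let $p$ be its density. Conditioning on $y$ adds $\langle y,\sigma\rangle/4$ to $H$. Therefore
$$
-\nabla^2\log p(y)=\tfrac14I-\tfrac1{16}\operatorname{Cov}(\sigma\mid y)\succeq\tfrac18I.
$$
Such a law has Gaussian concentration for all Lipschitz functions, with an absolute constant (Ledoux, 2001). By (F2), $\bar y=y-\mathbb Ey$ satisfies Assumption 1 with absolute constants.

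For $\bar\sigma=\sigma-\mathbb E\sigma$, we have
$$
\bar\sigma=\mathbb E[\bar y\mid\sigma],\qquad\bar\sigma^\top A\bar\sigma-\mathbb E\bar\sigma^\top A\bar\sigma=\mathbb E\big[\bar y^\top A\bar y-\mathbb E\bar y^\top A\bar y\mid\sigma\big].
$$
Jensen's inequality transfers both moment bounds to $\bar\sigma$, and hence to its subvectors.

Finally, let the starting time tend to $-\infty$. The chain of length-$L$ histories is finite, irreducible and aperiodic, so the law of the window converges to its stationary law. Both moment bounds and the lower covariance bound pass to the limit. ∎

### A.3 Gaussian-Driven and Linear Autoregressions

*Proof of Proposition 3.6.* For (1), start the recursion from the zero history. Two noise sequences produce trajectories satisfying
$$
\|z-z'\|_2\le\rho\|z-z'\|_2+b\|\mathbf g-\mathbf g'\|_2
$$
on every finite initial interval. Each window is thus a $b/(1-\rho)$-Lipschitz function of a Gaussian vector. Gaussian concentration and (F2) give Assumption 1 for that window.

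Now compare this solution with the stationary one, driven by the same noise. The same estimate, with a finite additional term for the initial history, shows that their difference is square-summable almost surely. Late windows therefore converge in law to the stationary window. Their uniform sub-Gaussian bounds give convergence of all moments, so Assumption 1 passes to the limit.

For (2), the moving-average representation gives $x=B\varepsilon$, with $b^{-2}I\preceq BB^\top\preceq b^2I$ by Parseval's identity. This proves Assumption 2 and the sub-Gaussian bound. To obtain (2.1), apply (F2) to $B^\top AB$ for finite truncations of $B$, and pass to the limit. ∎
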